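# Generalized Second Price Auctions Generically Have No Bayes-Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Revenue optimization and welfare analysis for the generalized second price auction commonly assume that advertisers play a Bayes-Nash equilibrium. We show that, for generic independent valuations, there is no such equilibrium. Fix any decreasing position factors, with at least two slots and more bidders than slots. For an open and dense set of priors, the auction has no Bayes-Nash equilibrium, pure or mixed, efficient or not. It does not even have an $\epsilon$-equilibrium once $\epsilon$ is small enough. This holds in both the Wasserstein and the total variation distance, and the set includes priors with smooth positive densities. We also prove that three i.i.d. uniform bidders competing for two slots have an equilibrium of any kind exactly when the ratio of the position factors is at most $3/4$. Finally, we derive consequences for reserve prices and for empirical equilibria.

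## 1 INTRODUCTION

The Generalized Second-Price (GSP) auction sells a ranked list of ad slots. Advertisers are sorted by their bids, and each pays per click the bid ranked just below hers. With one slot this is the auction of Vickrey (1961), where truthful bidding is dominant. With several slots there is no dominant strategy, so predictions about the auction rest on an equilibrium concept.

When valuations are public, a pure equilibrium always exists (Edelman et al., 2007; Varian, 2007). When they are private, the standard concept is the Bayes-Nash equilibrium. It underlies the welfare bounds of Caragiannis et al. (2015), the revenue bounds of Lucier et al. (2012), and the reserve price algorithms of Sun et al. (2014) and Mohri and Muñoz Medina (2015). The last of these papers also seeks to justify the assumption. It studies the auction played on an empirical distribution and gives conditions under which its efficient equilibrium, if there is one, converges to that of the true auction.

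Gomes and Sweeney (2014) found that with i.i.d. valuations an *efficient* or *symmetric* equilibrium can fail to exist. This leaves open whether some other equilibrium takes its place. It also says nothing about advertisers with different distributions, for whom one would not expect efficiency.

We show that the failure is complete and generic. For every choice of position factors, every prior is arbitrarily close to an open set of priors that have no equilibrium and no arbitrarily accurate approximate equilibrium. Thus, with more bidders than slots, the GSP auction guarantees an equilibrium only when it is the Vickrey auction.

The cause is the following. An advertiser who overtakes a rival gives up a price set by a third bidder. Her gain therefore depends on which rival she overtakes, and not only on his bid. We exhibit seven types, shared among three bidders, whose incentive constraints then force a low type to outbid a high type of the same bidder, which is impossible. We then insert these types, with arbitrarily small probability, into any prior.

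Section 2 defines the model and Section 3 discusses related results. Section 4 proves the main theorem. Section 5 shows that complete non-existence also occurs for i.i.d. uniform bidders. Section 6 treats reserve prices and empirical equilibria.

## 2 MODEL

There are $N$ bidders and $S<N$ slots. The position factors satisfy $1\ge c_1>\dots>c_S>0$, and $c_s=0$ for $s>S$. Bidder $i$ has a per-click valuation $v_i\in[0,1]$, drawn independently from $F_i$. We call $\mathbf F=(F_1,\dots,F_N)$ the *prior*.

Bids lie in $[0,\infty)$ and ties are broken uniformly at random. If bidder $i$ is ranked $s$-th, her utility is $c_s(v_i-B_s)$, where $B_s$ is the $s$-th highest of the other bids and $B_N=0$. Ranking by revenue with known quality scores $e_i$ is the same game in the variables $e_iv_i$ and $e_ib_i$.

A strategy of bidder $i$ is a joint law of $(v_i,b_i)$ with first marginal $F_i$. Given the other strategies, let $U_i(v,b)$ be her expected utility from bidding $b$ with valuation $v$, and let $U_i^*(v)=\sup_bU_i(v,b)$.

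**Definition 1.** The *regret* of bidder $i$ is $R_i=\mathbb E[U_i^*(v_i)-U_i(v_i,b_i)]$. A strategy profile is an *$\epsilon$-equilibrium* if $\max_iR_i\le\epsilon$, and a *Bayes-Nash equilibrium* if this holds with $\epsilon=0$. The *gap* $\Gamma(\mathbf F)$ is the infimum of $\max_iR_i$ over all strategy profiles.

A positive gap rules out exact equilibria, and also $\epsilon$-equilibria with $\epsilon<\Gamma(\mathbf F)$. Bidding above one's valuation is weakly dominated (see the proof of Lemma 2). Hence forbidding it, or capping bids at $1$, creates no new equilibria.

We use the Wasserstein distance $d_1(\mathbf F,\mathbf F')=\max_i\int_0^1|F_i(v)-F_i'(v)|\,dv$ and the total variation distance $d_{TV}$, also maximized over bidders. They satisfy $d_1\le d_{TV}$. A standard coupling shows that the gap is continuous.

**Lemma 1.** $|\Gamma(\mathbf F)-\Gamma(\mathbf F')|\le d_1(\mathbf F,\mathbf F')$.

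*Proof.* Take a strategy profile for $\mathbf F$. Couple each $v_i$ optimally with $v_i'\sim F_i'$ and keep the bid. The functions $U_i$ do not change. Both $U_i^*$ and $U_i(\cdot,b)$ are nondecreasing and $1$-Lipschitz, so their difference is $1$-Lipschitz. Hence $R_i$ changes by at most $\mathbb E|v_i-v_i'|$. ∎

### 2.1 LOCATIONS

Approximate equilibria can order bids in intricate ways within a tiny range. To keep this order when taking limits, we use quantiles of the pooled bids.

Let $\nu_1,\nu_2,\nu_3$ be finite measures of bids on a compact interval, with sum $\nu$ of mass $M$. The *cell* of a bid $a$ is the interval $[\nu([0,a)),\nu([0,a])]$. Give each bidder an independent *location*, uniform in the cell of her bid. Ranking by location reproduces the ranking of the auction, ties included.

The resulting location measures $\mu_i$ add up to Lebesgue measure on $[0,M]$. The bid at location $t$ is $b(t)$, the nondecreasing quantile function of $\nu$. Every location lies in some cell. As a bid tends to $a$ from below or from above, its cell shrinks to the corresponding endpoint of the cell of $a$.

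We will use two standard facts.

- **Sorting.** Suppose the payoff of type $y$ at location $t$ is $yx(t)-p(t)$, with $x$ nondecreasing. Replacing the joint law of type and location by the increasing coupling of its marginals does not lower the expected payoff.
- **Compactness.** Consider a sequence of such systems with the same $M$ and uniformly bounded bids. Along a subsequence, the functions $b^n$ converge pointwise by Helly's theorem. The densities of the $\mu_i^n$ take values in $[0,1]$, so we may assume that they converge weak-$*$. Then $\int f_n\,d\mu_i^n\to\int f\,d\mu_i$ whenever $f_n\to f$ boundedly and almost everywhere.

## 3 PREVIOUS WORK

The closest work is that of Gomes and Sweeney (2014). For i.i.d. valuations, they show that an efficient equilibrium exists exactly when the solution of an integral equation is strictly increasing, and that no inefficient equilibrium is symmetric. Their result is sometimes summarized as non-existence of equilibrium, but it does not exclude asymmetric or approximate equilibria. For two slots, their obstruction also disappears when the second slot is sufficiently worse than the first. Ours is present for all position factors.

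Other private-value auctions behave differently. Jackson and Swinkels (2005) prove existence for a broad class of auctions of identical units, with atomless distributions and standard tie-breaking. Chawla and Hartline (2013) show that the first-price position auction has a unique equilibrium for i.i.d. bidders.

Other known non-existence results for second-price formats leave the standard model. They use two-dimensional signals with a common value (Jackson, 2009), budgets (Díaz et al., 2013), or non-separable click probabilities (Cavallo and Wilkens, 2014). The last two concern complete information. That a discontinuous game can lack even approximate equilibria goes back to Sion and Wolfe (1957).

The GSP auction does have equilibria when bids lie on a finite grid, as Caragiannis et al. (2015) point out. A positive gap means that in each of them some bidder could gain a fixed amount by bidding off the grid, however fine the grid is. Finally, Fu and Lin (2020) transfer approximate equilibria between true and empirical priors in non-truthful auctions. Corollary 3 uses the same principle to transfer non-existence.

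## 4 GENERIC NON-EXISTENCE

We can now state the main result.

**Theorem 1.** *Let $N>S\ge2$ and fix any position factors. The set of priors with $\Gamma(\mathbf F)>0$ is open and dense for both $d_1$ and $d_{TV}$. Moreover, every prior with densities is a $d_{TV}$-limit of priors in this set that have smooth, strictly positive densities.*

The proof has three parts. We first give a simple three-player game with no equilibrium. We then show that rare types can confine the bids of other types. Finally, we use this to embed the game in an arbitrary prior.

### 4.1 A PAIRWISE GAME

Three players choose locations in $[0,M]$. Their type sets are
$$Y_1=Y_3=\{-1,1\},\qquad Y_2=\{-2,0,2\}.$$
Type $y$ of player $i$ is distributed according to an atomless probability measure $\mu_{i,y}$, and $\mu_i=\sum_y\mu_{i,y}$. Passing player $j$ at location $t$ costs $\varphi_j(t)$, so the payoff is
$$u_i(y,t)=\sum_{j\ne i}\int_0^t(y-\varphi_j)\,d\mu_j.\tag{1}$$
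The measures are *stable* if each $\mu_{i,y}$ is concentrated on the maximizers of $u_i(y,\cdot)$. By continuity, every point of its support is then optimal.

**Proposition 1.** *Let $\varphi_1,\varphi_2,\varphi_3$ be bounded and measurable, with $\varphi_2$ nondecreasing. Suppose that $\varphi_1\le-8$ wherever $\varphi_2\le1$, and $\varphi_3\ge8$ wherever $\varphi_2\ge-1$. Then there are no stable measures.*

*Proof.* Suppose there are. Sorting preserves stability, so we may assume that the lower types of each player occupy lower locations. Let $\sigma_i$ and $\tau_i$ be the first and last points of the support of $\mu_i$. Then $\sigma_i$ is optimal for the lowest type of player $i$. Intervals with reversed endpoints are understood to be empty.

Choose $t_-\le t_+$ such that $\varphi_2<-1$ below $t_-$, $|\varphi_2|\le1$ on $(t_-,t_+)$, and $\varphi_2>1$ above $t_+$. Below $t_+$, passing player 1 is strictly profitable for every opposing type. Below $t_-$, so is passing player 2.

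The hypotheses are invariant under reversing $[0,M]$, exchanging players 1 and 3, and negating types and costs. Each statement below therefore has a mirror image.

*Step 1: $\mu_1([\sigma_3,t_+])\le6/7$.* If $\sigma_3<t_+$, player 3 gains at least $7\mu_1([\sigma_3,t_+])-2\cdot3$ by moving from $\sigma_3$ to $t_+$. This quantity cannot be positive.

*Step 2: $\sigma_2\le\max(\sigma_1,\sigma_3)$.* Otherwise, let $\sigma=\max(\sigma_1,\sigma_3)<\sigma_2$. For $i\in\{1,3\}$ there is no opposing mass in $[\sigma_i,\sigma]$, so $\sigma$ is optimal for type $-1$ of both players. Hence
$$\int_\sigma^{\sigma_2}(-1-\varphi_3)\,d\mu_3\le0,\qquad\int_\sigma^{\sigma_2}(-1-\varphi_1)\,d\mu_1\le0.$$
It follows that $u_2(-2,\sigma_2)-u_2(-2,\sigma)\le-(\mu_1+\mu_3)([\sigma,\sigma_2])<0$. This contradicts the optimality of $\sigma_2$.

*Step 3: $\sigma_3\ge t_-$ and $\tau_1\le t_+$.* By symmetry it suffices to refute $\sigma_3<t_-$. In that case players 1 and 2 have no mass in $[\sigma_3,t_-]$, since player 3 would pass it.

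Player 1 has no mass below $\sigma_3$ either. If she had, Step 2 would give $\sigma_2\le\sigma_3$, and hence $\sigma_2<\sigma_3$. Whichever of players 1 and 2 starts first would then gain by moving to $\sigma_3$.

By Step 1, $\mu_1([0,t_+])<1$. So type $-1$ of player 1 has mass above $t_+$, and $\tau_1>t_+$. This is the mirror image of our assumption, so the mirror conclusions also hold. Players 2 and 3 have no mass in $[t_+,\tau_1]$, player 3 has none above $\tau_1$, and type $1$ of player 3 has mass below $t_-$.

Consequently $t_-$ is optimal for type $1$ of player 3, and $t_+$ is optimal for type $-1$ of player 1. Adding their gains from crossing $[t_-,t_+]$ in opposite directions gives
$$\int_{t_-}^{t_+}(1-\varphi_1)\,d\mu_1+2\mu_2([t_-,t_+])+\int_{t_-}^{t_+}(1+\varphi_3)\,d\mu_3\le0.$$
Thus $[t_-,t_+]$ carries no mass. All of $\mu_3$ lies in $[\sigma_3,t_-]$, all of $\mu_1$ lies in $[t_+,\tau_1]$, and $\mu_2$ lies outside $(\sigma_3,\tau_1)$.

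The optimality conditions of the same two types now give $\int(-1-\varphi_3)\,d\mu_3\ge0$ and $\int(1-\varphi_1)\,d\mu_1\le0$. So type $0$ of player 2 strictly prefers $t_-$ to every location outside $(\sigma_3,\tau_1)$, a contradiction.

*Step 4: $\sigma_2$ is optimal for type $1$ of player 1 and for type $-1$ of player 3.* By Step 3, all of $\mu_1$ lies below $t_+$. Player 1 therefore has no mass in $[\sigma_2,\sigma_3]$, since player 2 would pass it. With Step 1, this gives $\mu_1([\sigma_2,M])<1$.

So type $1$ of player 1 has mass below $\sigma_2$, and Step 2 yields $\sigma_2\le\sigma_3$. Player 1 meets no opposing mass below $\sigma_2$, which proves the first claim.

It follows that $\sigma_2\ge t_-$, as otherwise she would gain by moving to $t_-$. On $[\sigma_2,\sigma_3]$, player 3 thus meets only player 2, at cost $\varphi_2\ge-1$. Her type $-1$ loses nothing by moving down from $\sigma_3$ to $\sigma_2$.

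*Step 5: the contradiction.* Let $t$ be the last point of the support of $\mu_{2,-2}$, and let $E=[\sigma_2,t]$, so that $\mu_2(E)=1$. Step 4 and the optimality of $t$ for type $-2$ give
$$\begin{aligned}
\int_E(1-\varphi_2)\,d\mu_2+\int_E(1-\varphi_3)\,d\mu_3&\le0,\\
\int_E(-1-\varphi_2)\,d\mu_2+\int_E(-1-\varphi_1)\,d\mu_1&\le0,\\
\int_E(2+\varphi_1)\,d\mu_1+\int_E(2+\varphi_3)\,d\mu_3&\le0.
\end{aligned}$$
Their sum is $2\int_E\varphi_2\,d\mu_2\ge\mu_1(E)+3\mu_3(E)$. If $\mu_3(E)=0$, the first inequality alone gives $\int_E\varphi_2\,d\mu_2\ge1$. In either case $\int\varphi_2\,d\mu_{2,-2}>0$.

The mirror statement is $\int\varphi_2\,d\mu_{2,2}<0$. But type $-2$ lies below type $2$ and $\varphi_2$ is nondecreasing, so both cannot hold. ∎

### 4.2 CONFINING THE BIDS

An equilibrium may use weakly dominated bids, so bids need not be comparable to valuations. The next lemma shows that one valuation shared by all bidders, however rare, acts as a barrier. A third bidder plays a similar disciplining role in the analysis of the Vickrey auction by Blume and Heidhues (2004). Let $\theta=\frac12\min_{s\le S}(c_s-c_{s+1})$.

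**Lemma 2.** *Let $N\ge3$ and $S\ge2$, and suppose every $F_i$ has an atom at $w>0$. Along any sequence of strategy profiles for $\mathbf F$ whose regrets tend to zero, every bidder $i$ satisfies*
$$\Pr(v_i\le\theta w/2,\ b_i>2w)\to0,\qquad\Pr(v_i\ge2w/\theta,\ b_i<\theta w)\to0.$$

*Proof.* Draw the tie-breaking order in advance, and let $B$ be the second highest bid. Against fixed opposing bids, a bid affects utility only through the rank it obtains.

Replacing $b$ by $\min(b,v)$ never hurts. If the rank changes, the old price was at least $v$ and the new price is at most $v$. Let $E_1$ be the event that $B$ exceeds the valuation of the first-ranked bidder by at least $\theta w/2$. On $E_1$, this deviation gains her at least $c_1\theta w/2$. Hence $\Pr(E_1)\to0$.

Replacing $b$ by $\max(b,\theta v)$ never hurts either. If the rank improves from $s$ to $s'\le S$, the gain is at least $(c_{s'}-c_s)v-\theta v\ge\theta v$. Otherwise it is zero. Let $E_2$ be the event that some bidder with valuation $v\ge w$ is ranked third or lower while $B<\theta v$. On $E_2$, this deviation gains her at least $\theta w$. Hence $\Pr(E_2)\to0$.

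Now suppose all bidders other than $i$ have valuation $w$. This event has a fixed positive probability and is independent of $(v_i,b_i)$. It suffices to show that, on it, each event in the lemma implies $E_1\cup E_2$.

Let $v_i\le\theta w/2$ and $b_i>2w$. If $i$ is not first, then $B>2w$ and $E_1$ occurs. If $i$ is first, then $E_1$ occurs when $B\ge\theta w$, and $E_2$ occurs when $B<\theta w$.

Let $v_i\ge2w/\theta$ and $b_i<\theta w$. If $B<\theta w$, the third-ranked bidder witnesses $E_2$. If $\theta w\le B<2w$, bidder $i$ witnesses $E_2$. If $B\ge2w$, then $E_1$ occurs. ∎

### 4.3 PROOF OF THEOREM 1

Openness follows from Lemma 1. Since $d_1\le d_{TV}$, it suffices to prove density for $d_{TV}$.

**The base prior.** Start from any prior and choose $\rho>0$ such that every $F_i$ gives little mass to $(0,\rho)$. After an arbitrarily small change in total variation, we may assume
$$F_i=z_i\delta_0+(1-z_i)H_i,\qquad0<z_i<1,$$
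with $H_i$ supported in $[\rho,1]$. We remain free to perturb the $z_i$.

Let $K$ be the number of bidders among $4,\dots,N$ with a positive valuation, and put $\bar c_s=\mathbb E[c_{s+K}]$. Since $\Pr(K=0)>0$, we have $\bar c_1>\bar c_2>\bar c_3\ge0$. For $k\in\{1,2,3\}$, define
$$W_k=z_k(\bar c_1-\bar c_2)+(1-z_k)(\bar c_2-\bar c_3),\qquad\alpha_k=\frac{z_k\bar c_1+(1-z_k)\bar c_2}{W_k}.$$

The ratio $\alpha_k$ is strictly monotone in $z_k$ whenever $\bar c_2^2-\bar c_1\bar c_3\ne0$. This expression is a polynomial in $z_4,\dots,z_N$. It is not identically zero: it equals $c_S^2$ when $S-2$ of these variables are $0$ and the others are $1$, which is possible because $N>S$. After perturbing the $z_i$ and relabeling the first three bidders, we may thus assume $\alpha_1>\alpha_2>\alpha_3$.

**The seven types.** Choose $h\in(0,1/8)$ so small that
$$\frac{\alpha_2}{\alpha_1}(1+h)\le1-8h,\qquad\frac{\alpha_2}{\alpha_3}(1-h)\ge1+8h.$$
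For a scale $x>0$, bidders $i,j\le3$ and $y\in Y_i$, set
$$v_{i,y}=\frac{x(1+hy)}{\alpha_i},\qquad\psi_j(b)=\frac1h\left(\frac{\alpha_1\alpha_2\alpha_3}{\alpha_j}\cdot\frac bx-1\right).$$
Since $1+h\psi_j=(\alpha_2/\alpha_j)(1+h\psi_2)$, the choice of $h$ gives
$$\psi_2\le1\ \Rightarrow\ \psi_1\le-8,\qquad\psi_2\ge-1\ \Rightarrow\ \psi_3\ge8.\tag{2}$$
For $\{i,j,k\}=\{1,2,3\}$, substitution gives
$$W_jW_k(v_{i,y}-\alpha_kb)=\Lambda_i\,(y-\psi_j(b)),\qquad\Lambda_i=\frac{xhW_jW_k}{\alpha_i}.\tag{3}$$
The factor $\Lambda_i>0$ is the same for both opponents of $i$.

Let $v_{\min}$ and $v_{\max}$ be the smallest and largest of the seven valuations $v_{i,y}$. Put
$$a=\theta^2v_{\min}/2,\qquad a'=4v_{\max}/\theta,\qquad J=[a,a'],\qquad J'=[a/2,2a'].$$
Fix $x$ small enough that $2a'<\theta^2\rho/2$.

For small $\kappa\in(0,a/4)$, define $\mathbf F^\kappa$ by moving mass out of the atoms at zero as follows.

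- Bidder $i\le3$ has each valuation $v_{i,y}$ with probability $\kappa W_i$.
- Every bidder has each of the four valuations $\kappa$, $\theta v_{\min}/2$, $2v_{\max}/\theta$ and $\theta\rho/2$ with probability $\kappa^2$.

Clearly $\mathbf F^\kappa$ tends to the base prior in total variation. We claim that $\Gamma(\mathbf F^\kappa)>0$ for all small $\kappa$. Suppose instead that the gap vanishes along a sequence $\kappa\to0$.

**Reduction to the pairwise game.** Call a bidder

- *low* if her valuation is $0$ and her bid is at most $2\kappa$;
- *active* if her valuation is one of her $v_{i,y}$ and her bid is in $J$;
- *high* if her valuation is at least $\rho$ and her bid exceeds $2a'$.

For each $\kappa$ in the sequence, apply Lemma 2 to the fixed prior $\mathbf F^\kappa$ at its four common atoms. We obtain a strategy profile with regrets at most $\kappa^3$ in which each bidder is low, active or high, except with probability $O(\kappa^2)$. Here and below, implied constants are independent of $\kappa$ and of the profile.

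Let $\nu_{i,y}$ be the law of $b_i$ given that $v_i=v_{i,y}$ and $b_i\in J$, and let $\nu_i=\sum_y\nu_{i,y}$.

Compare the utility of bidder $i\le3$ from a bid $b\in J'$ with her utility from the bid $a/2$. Both utilities are bounded. They coincide if all opponents are low or high. Up to probability $O(\kappa^2)$, the only other possibility is that exactly one opponent $j$ is active, with some bid $b'$, while the rest are low or high.

If $\ell$ of the rest are high, overtaking $j$ gains
$$c_{\ell+1}(v-b')-c_{\ell+2}\,v+O(\kappa).$$
Let $k$ be the remaining index in $\{1,2,3\}$. Up to $O(\kappa)$ in total variation, $\ell$ is independent of $b'$ and is distributed as $K$ plus an independent Bernoulli variable of mean $1-z_k$. The expected gain is therefore $W_k(v-\alpha_kb')+O(\kappa)$.

Each type of $j$ is active with probability $\kappa W_j+O(\kappa^2)$. By (3), uniformly over $b\in J'$,
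$$\frac{U_i(v_{i,y},b)-U_i(v_{i,y},a/2)}{\kappa\Lambda_i}=\sum_{j\le3,\ j\ne i}\int(y-\psi_j(b'))\left(\mathbf 1_{b'<b}+\tfrac12\mathbf 1_{b'=b}\right)d\nu_j(b')+O(\kappa).\tag{4}$$

Pass from $\nu_1,\nu_2,\nu_3$ to locations in $[0,7]$. Let $\mu_{i,y}$ be the location law induced by $\nu_{i,y}$, and define $u_i$ by (1) with $\varphi_j(t)=\psi_j(b(t))$.

On each cell $u_i(y,\cdot)$ is affine, and the sum in (4) is its average over the cell of $b$. Its maximum is thus attained at an endpoint of a cell, and bids in $J'$ approach that endpoint. Conditional on being active with type $y$, bidder $i$ has regret $O(\kappa^2)$. Hence (4) gives
$$\max_tu_i(y,t)-\int u_i(y,t)\,d\mu_{i,y}(t)=O(\kappa).\tag{5}$$

**The limit.** Apply compactness to the bid functions and the seven measures $\mu_{i,y}$. The payoffs converge pointwise and are uniformly Lipschitz, so they converge uniformly. The limit measures are atomless probability measures, and by (5) they are stable. By (2), the limit costs satisfy the hypotheses of Proposition 1. This contradiction proves the claim, and hence density.

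**Smooth densities.** Suppose $\mathbf F$ has densities, and take $\mathbf F'$ with positive gap and $d_{TV}(\mathbf F,\mathbf F')\le\eta$. The singular part of each $F_i'$ has mass at most $\eta$. Spread it over short intervals. This moves $\mathbf F'$ by at most $\eta$ in $d_{TV}$ and arbitrarily little in $d_1$. Then approximate the resulting densities in $L^1$ by smooth positive ones. By Lemma 1, the gap stays positive. ∎

**Remark 1.** The condition $N>S$ was used only to make $\bar c_2^2-\bar c_1\bar c_3$ nonzero. The proof also covers $N=S\ge3$, unless $c_1,\dots,c_N$ is a geometric progression.

**Remark 2.** The statement for $d_1$ also holds when ties are broken by a fixed priority order. First remove any atoms at zero. The $z_i$ are then small and can be ordered freely, so we can arrange that bidder 1 has priority over 2, and 2 over 3. In each cell, place the masses in the order $3,2,1$. Since $\psi_3>\psi_2>\psi_1$, every payoff is still maximized over a cell at an endpoint. The factor $\frac12$ in (4) becomes $0$ or $1$, a bid earns the payoff of the bidder's own part of its cell, and (5) follows as before.

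## 5 IDENTICALLY DISTRIBUTED BIDDERS

The proof of Theorem 1 relies on rare types and on asymmetry. We now show that complete non-existence can occur without either.

Let $N=3$, $S=2$, $c_1=1$ and $c_2=c$. Let all bidders share a distribution $F$ that is strictly increasing on $[0,1]$ and has a bounded density, and write $Q=F^{-1}$. In terms of quantiles, the equation of Gomes and Sweeney (2014) reads
$$\big(c+(1-c)q\big)\beta(q)=\big(c-(2c-1)q\big)Q(q)+c\int_0^q\beta(s)\,ds.\tag{6}$$
This linear Volterra equation has a unique bounded solution. If the solution is strictly increasing, their theorem shows that bidding $\beta(F(v))$ is an equilibrium. The next result shows that, when it decreases somewhere, neither asymmetric nor mixed nor approximately optimal strategies help.

**Theorem 2.** *Let $1/2\le c<1$. If the solution of (6) is not nondecreasing, then $\Gamma(F,F,F)>0$.*

The proof shows that every limit of approximate equilibria is symmetric. It requires a separate analysis of ties and is given in Appendix A.

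**Corollary 1.** *For three bidders with uniform valuations on $[0,1]$, a Bayes-Nash equilibrium exists if and only if $c\le3/4$. If $c>3/4$, the gap is positive for this prior and for all priors sufficiently close to it.*

*Proof.* Put $Q(q)=q$ and $m(q)=c+(1-c)q$. Differentiating (6) three times gives $\beta'(0)=1$, $\beta''(0)=-1$ and $m\beta'''=(4c-3)\beta''$. Hence
$$\beta'(q)=1-\int_0^q\big(m(s)/c\big)^{(4c-3)/(1-c)}\,ds.$$
We have $m(s)>c$ for $s>0$. So $\beta'>0$ on $[0,1)$ if $c\le3/4$, while $\beta'(1)<0$ if $c>3/4$. Now apply Theorem 2 and Lemma 1. ∎

For efficient equilibria, this threshold follows from the criterion of Gomes and Sweeney. What is new is that it governs all equilibria.

## 6 CONSEQUENCES FOR LEARNING

### 6.1 RESERVE PRICES

Under a common reserve price $r\in[0,1)$, bids below $r$ are discarded and every price is at least $r$. The reserves $r/e_i$ studied by Sun et al. (2014) and Mohri and Muñoz Medina (2015) take this form in the variables $e_ib_i$. Let $\Gamma_r$ be the gap of this auction.

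**Corollary 2.** *Let $N>S\ge2$, and use either distance. For each $r\in[0,1)$, we have $\Gamma_r>0$ on an open dense set of priors. For a dense $G_\delta$ set of priors, the reserves in $[0,1)$ that admit an equilibrium form a nowhere dense set.*

*Proof.* Let $\mathbf F^{(r)}$ be the prior of the valuations $(v_i-r)^+$. We first show that $\Gamma_r(\mathbf F)\ge\Gamma(\mathbf F^{(r)})$.

Take a strategy profile for the auction with reserve, and let $\eta>0$. Replace each discarded bid by $0$ and each other bid $b$ by $b-r+\eta$. In the auction without reserve, each bidder's utility falls by at most $\eta$.

For $v\le r$, the new best-response value is $0$. For $v>r$, a new bid of at least $\eta$ earns no more than the corresponding old bid, and a smaller bid earns at most $\eta$ more than the bid $\eta$. Thus regrets grow by at most $2\eta$, which proves the inequality.

By Lemma 1, $\Gamma(\mathbf F^{(r)})$ is jointly continuous in $\mathbf F$ and $r$. For fixed $r$, it is positive on a dense set. Indeed, apply Theorem 1, rescaled to $[0,1-r]$, to $\mathbf F^{(r)}$. Then shift the positive valuations back by $r$, and spread each atom at zero over $[0,r]$ in proportion to $F_i$, or arbitrarily if $F_i([0,r])=0$.

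By Baire's theorem, the intersection of these open dense sets over rational $r$ is a dense $G_\delta$. For a prior in it, $\Gamma_r>0$ on an open set of reserves that contains the rationals. ∎

For a generic prior, equilibrium revenue is therefore not defined throughout any interval of reserve prices.

### 6.2 EMPIRICAL EQUILIBRIA

**Corollary 3.** *Suppose $\Gamma(\mathbf F)=g>0$. Let $\widehat{\mathbf F}$ consist of empirical distributions, each formed from $n$ i.i.d. valuations. With probability at least $1-2Ne^{-ng^2/2}$, the auction with prior $\widehat{\mathbf F}$ has no $\epsilon$-equilibrium for any $\epsilon<g/2$.*

*Proof.* The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) states that $\Pr(\|\widehat F_i-F_i\|_\infty>s)\le2e^{-2ns^2}$. Take $s=g/2$, use a union bound and apply Lemma 1. ∎

This applies, for example, to three uniform bidders with $c>3/4$ who share one sample. It does not contradict the convergence theorem of Mohri and Muñoz Medina (2015), which presupposes an equilibrium. It shows that this hypothesis cannot be removed by allowing asymmetric or mixed strategies, or errors that vanish with the sample size.

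## 7 CONCLUSION

With at least two slots and more bidders than slots, the GSP auction generically has no Bayes-Nash equilibrium, whatever its position factors. The failure extends to approximate equilibria, persists under any fixed common reserve, and is inherited by empirical priors. An algorithm that infers valuations or sets reserves from equilibrium conditions thus needs a restricted class of priors, or a different model such as discrete bids, noisy scores or no-regret play.

Several questions remain open. Our proofs give no explicit lower bound on the gap, and by Lemma 1 the gap is small near any prior that has an equilibrium. The perturbations in Theorem 1 are small in total variation, but they need not keep densities uniformly close or preserve a monotone hazard rate. We have not treated tie-breaking rules that vary with the bids, and Theorem 2 is limited to three bidders.

## A PROOF OF THEOREM 2

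Assume $\Gamma(F,F,F)=0$. We will produce a nondecreasing solution of (6). Unless they are quantified, $i,j,k$ denote the three bidders in some order. The letter $C$ denotes constants that depend only on $c$ and on the bound for the density.

### A.1 THE LIMIT CONFIGURATION

We may assume that all bids lie in $[0,2]$. Indeed, replacing each bid $b>1$ by $2-1/b$ preserves rankings and does not raise prices. It also leaves $U_i^*$ unchanged, since bids above $1$ are dominated.

Given a strategy profile, let $G_i$ be the distribution function of the location of bidder $i$ in $[0,3]$. A *tie* is the interior of a nondegenerate cell. Let $A$ be the closed set of locations that lie in no tie. The payoff from occupying location $t$ is
$$u_i(v,t)=\int_0^t(v-b)\,d(G_jG_k)+c(1-G_k(t))\int_0^t(v-b)\,dG_j+c(1-G_j(t))\int_0^t(v-b)\,dG_k.$$

Let $\bar u_i(v,t)$ equal $u_i(v,t)$ for $t\in A$, and otherwise its average over the tie containing $t$. Then $\bar u_i(v,t)=U_i(v,b(t))$ for almost every $t$. Also $U_i^*(v)\ge\max_Au_i(v,\cdot)$, because location $0$ has payoff zero and every other point of $A$ is approached by bids.

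After sorting, the valuation at location $t$ is $v_i(t)=Q(G_i(t))$, and
$$\int\Big[\max_{s\in A}u_i(v_i(t),s)-\bar u_i(v_i(t),t)\Big]^+dG_i(t)\le R_i.$$

Take profiles with vanishing regrets and apply compactness, arranging also that the sets $A$ converge in Hausdorff distance. Keep the same notation for the limit, and call the components of $[0,3]\setminus A$ its ties. On each tie, $b$ is constant and the $G_i$ are affine.

The functions $G_i$, $v_i$ and $u_i$ converge uniformly. If $t$ lies in a limit tie, the cells containing it converge to that tie. If $t$ is a two-sided accumulation point of $A$, they shrink to $t$. Only countably many other points exist. Thus $\bar u_i$ converges almost everywhere, and in the limit
$$\bar u_i(v_i(t),t)\ge\max_{s\in A}u_i(v_i(t),s)\qquad\text{for }G_i\text{-almost every }t.\tag{7}$$

Define
$$W(q)=c-(2c-1)q,\qquad D_k(t)=\int_0^3(b(t)-b(s))^+\,dG_k(s),\qquad T_k=b+\frac{cD_k}{W(G_k)}.$$
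Differentiating the payoff gives
$$du_i(v,\cdot)=W(G_k)(v-T_k)\,dG_j+W(G_j)(v-T_j)\,dG_k.\tag{8}$$
Since $c\ge1/2$, the function $W$ is nonincreasing with values in $[1-c,c]$. Hence each $T_k$ is nondecreasing. Integration by parts gives $D_k(t-)=\int_{(0,t)}G_k\,db$ and $D_k(t+)=\int_{(0,t]}G_k\,db$.

### A.2 LOCAL INEQUALITIES

**Lemma 3.** *If at least two bidders have mass in a tie $(l,l')$, then all three do, and each bidder $i$ satisfies*
$$0<v_i(l')-v_i(l)\le\frac c{1-c}\Big(v_i(l)-\min(T_j,T_k)(l+)\Big).$$

*Proof.* Let $i$ have mass in the tie, so that $v_i(l')>v_i(l)$. Parametrize the tie affinely by $s\in[0,1]$, and let $\delta_j,\delta_k$ be the opponents' masses in it. By (8), the derivative of $u_i(v,\cdot)$ is $X(s)(v-b)-Y$, where
$$X=\delta_jW(G_k)+\delta_kW(G_j),\qquad Y=c(\delta_jD_k+\delta_kD_j).$$
Here $X$ is positive, affine and nonincreasing, and $Y\ge0$ is constant. The derivative vanishes at $v=z(s):=b+Y/X(s)$, which is a weighted average of $T_j$ and $T_k$.

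The average payoff on the tie minus the payoff at $l$ is half the derivative at $s=1/3$. The payoff at $l'$ minus the average is half the derivative at $s=2/3$. So (7) and continuity give $v_i(l)\ge z(1/3)$ and $v_i(l')\le z(2/3)$.

If one opponent were absent, $X$ and $z$ would be constant, which is impossible. Finally,
$$z(2/3)-z(1/3)=\frac{X(0)}{X(2/3)}\big(z(1/3)-z(0)\big)\le\frac c{1-c}\big(v_i(l)-z(0)\big),$$
and $z(0)\ge\min(T_j,T_k)(l+)$. ∎

On a tie occupied by one bidder, her payoff is constant and the other payoffs are affine. We may therefore add such ties to $A$ without affecting (7). From now on every tie involves all three bidders.

Say that $i$ is *alone before* $t$ if her opponents have no mass in some interval $(t-\delta,t)$ with $\delta>0$. Define *alone after* in the same way.

**Lemma 4.** *Let $t\in A\cap(0,3)$. If $i$ is not alone before $t$, then $v_i(t)\le\max(T_j,T_k)(t-)$. If $i$ is not alone after $t$ and $v_i(t)<1$, then $v_i(t)\ge\min(T_j,T_k)(t+)$.*

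*Proof.* Suppose the first inequality fails. Then $G_i(t)>0$, and there is a point $s<t$ satisfying (7) with $v_i(s)>\max(T_j,T_k)(t-)$. Moving to $t$ from $s$, or from the tie containing $s$, passes opposing mass with positive probability. By (8) this is strictly profitable, contradicting (7). The second inequality follows in the same way from a point $s>t$. ∎

### A.3 SYMMETRY

Let
$$\Delta(t)=\max_{i,j}|v_i(t)-v_j(t)|,\qquad I(t)=\int_{(0,t)}\Delta\,db.$$
The density bound gives $|G_i-G_j|\le C\Delta$, and hence $|D_i(t-)-D_j(t-)|\le CI(t)$. Since $W$ is nonincreasing,
$$v_i(t)\le v_j(t)\quad\Rightarrow\quad T_i(t-)\le T_j(t-)+CI(t).\tag{9}$$

Call $t\in A\cap(0,3)$ *balanced* if some bidder with the largest valuation at $t$ is not alone before $t$, and some bidder with the smallest valuation is not alone after $t$. The points $0$ and $3$, where $\Delta=0$, also count as balanced.

*Step 1: estimates at balanced points.* We claim that every balanced $t<3$ satisfies
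$$\Delta(t)\le CI(t),\qquad v_i(t)\le T_k(t+)+CI(t)\quad\text{for all }i,k.\tag{10}$$
This is clear at $0$. If $\Delta(t)>0$, label the bidders so that $v_1\le v_2\le v_3$, with 1 and 3 witnessing balance. Lemma 4 and (9) give
$$v_3(t)\le\max(T_1,T_2)(t-)\le\min(T_2,T_3)(t-)+CI(t)\le v_1(t)+CI(t).$$
This proves the first bound. For the second, Lemma 4 bounds the largest valuation by $\max_kT_k(t-)$, and the three numbers $T_k(t-)$ differ by at most $C(\Delta(t)+I(t))$.

*Step 2: intervals without balanced points.* A *run* is a maximal nondegenerate closed interval on which only one bidder has mass. Runs lie in $A$.

Every run $[s,s']$ contains a balanced point. If its bidder has a largest valuation at $s$, then $s$ is balanced. If she has a smallest valuation at $s'$, then $s'$ is balanced. Otherwise her valuation lies weakly between the other two at some interior point, and that point is balanced.

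Let $(r,r')$ be a component of the complement of the closure of the balanced set. Every point of $A\cap(r,r')$ is unbalanced, so it lies in a run. That run contains a balanced point, so it contains $r$ or $r'$. Thus $(r,r')$ consists of part of a run, then a tie, then part of a run, where any of these pieces may be missing.

Some bidder $j$ is absent from both runs, so her valuation changes only on the tie. The bounds (10) hold at $r$, by taking limits from the left if needed. Lemma 3 therefore gives
$$v_j(r')-v_j(r)\le CI(r).\tag{11}$$

On $[r,r']$, all valuations lie between $v_j(r)-\Delta(r)$ and $v_j(r')+\Delta(r')$. Together with (10), (11) and the continuity of $\Delta$, this yields
$$\max_{[0,t_1]}\Delta\le CI(t_1)\qquad\text{for every balanced }t_1.\tag{12}$$

*Step 3: $\Delta$ vanishes identically.* Let $t_0$ be the largest point such that $\Delta=0$ on $[0,t_0]$, and suppose $t_0<3$.

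Assume first that there are balanced points $t_1>t_0$ arbitrarily close to $t_0$. We have
$$I(t_1)\le\big(b(t_1-)-b(t_0+)\big)\max_{[0,t_1]}\Delta,$$
and the first factor tends to zero as $t_1\downarrow t_0$. By (12), $\Delta=0$ on some $[0,t_1]$ with $t_1>t_0$, a contradiction.

Otherwise $t_0\in[r,r')$ for a component as in Step 2. Then $I(r)=0$, so by (11) the component contains no tie. Some bidder $i$ is therefore alone after $r$. Let $s$ be the end of her run. On $(r,s]$ she has the strictly largest valuation, so $s<3$, none of these points is balanced, and $s\le r'$.

If $s<r'$, another bidder is alone after $s$. Her valuation is the median just after $s$, which makes those points balanced. This is impossible inside $(r,r')$. Hence $s=r'$, and $s$ is a limit of balanced points from the right. Applying Lemma 4 at those points and passing to the limit gives
$$v_i(s)\le\max(T_j,T_k)(s+),\qquad v_j(s)=v_k(s)\ge\min(T_i,T_j,T_k)(s+).$$
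On $[0,s]$ we have $G_j=G_k\le G_i$, so $T_j(s+)=T_k(s+)\le T_i(s+)$. Thus $v_i(s)\le v_j(s)$, again a contradiction.

*Step 4: the integral equation.* We have shown that $G_i(t)=t/3$ for all $i$. The bidders therefore share one valuation function $v$ and one threshold function $T$, and nobody is ever alone. Lemma 4 gives
$$T(t+)\le v(t)\le T(t-)\qquad\text{on }A\cap(0,3).$$
In particular, the left endpoint $l$ of any tie satisfies $v(l)\le T(l+)$. This also holds for $l=0$, where $v=0$. By Lemma 3 there are no ties.

Hence $v=T$ on all of $(0,3)$. With $\beta(q)=b(3q)$, this says
$$W(q)\big(Q(q)-\beta(q)\big)=c\Big(q\beta(q)-\int_0^q\beta(s)\,ds\Big),$$
which is equation (6). Since $b$ is bounded and nondecreasing, the solution of (6) is nondecreasing. This proves Theorem 2. ∎
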